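# Panel Mixture Regression Models without Normality: Identification, Optimal Rates, and Testing the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies panel regressions in which latent types differ in both their coefficients and their error covariance matrices, and the error distribution is unknown. With $k$ regressors and $d$ outcomes, we show that $k+d+1$ periods identify the distributions of types and errors under moment conditions. The types may be discrete or continuous, and no completeness condition is imposed. For a scalar outcome with a type-specific mean and variance, three periods suffice and two do not. Every moment of the type distribution is root-$n$ estimable. An $M$-component mixing distribution can therefore be estimated at the rate $n^{-1/(4M-2)}$, which is optimal even when the errors are known to be normal. We also construct a test for the number of components. It has a standard normal null limit, requires no lower bounds on mixing proportions or variances, and detects components that split at the rate $n^{-1/4}$. For a scalar outcome with continuous regressors that are independent of type, four periods give the same rate and test for any number of regressors.

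## 1 Introduction

Economists often describe permanent differences among firms or workers by a small number of latent types (Heckman and Singer, 1984). In a short panel, the number of types is usually inferred from a normal likelihood, and the answer then depends on the shape of the errors. For example, the normal score for splitting one type into two with different variances has a mean proportional to the excess kurtosis. Heavy-tailed shocks can thus be mistaken for heterogeneity.

Even under normality, the cross-sectional problem is irregular. The variance derivative of the normal density is proportional to its second mean derivative, which slows estimation and complicates testing (Kasahara and Shimotsu, 2015; Ho and Nguyen, 2016). Hao and Kasahara (2022) show that a second period removes this dependence, and they derive likelihood ratio tests for panel normal mixtures. Hao and Kasahara (2025) let the errors follow a normal mixture of known order. This paper asks whether the benefit of repeated measurement survives when the error distribution is unknown.

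Existing identification arguments do not settle the question. The lemma of Kotlarski (1967) and its extensions (Evdokimov and White, 2012; Arellano and Bonhomme, 2012; Gaillac and Gautier, 2021) use additive errors that are independent of the unit effects, which excludes a type-specific variance. Gu and Koenker (2017) allow such variances but assume normality. Botosaru and Sasaki (2018) identify volatility as a function of a persistent latent state. Results that recover a distribution from studentized residuals use larger groups (Kagan et al., 1973, Chapter 13).

Spectral arguments need two blocks of measurements that each determine the latent distribution, together with a third block (Hu and Schennach, 2008; Kasahara and Shimotsu, 2009; Bonhomme et al., 2016). One period cannot determine a joint distribution of means and variances even under normality, so this route calls for five periods. If the components are entirely unrestricted, $2M-1$ periods are needed for $M$ types (Vandermeulen and Scott, 2019). Rank methods give a lower bound on $M$, which is exact when the component distributions are linearly independent (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021).

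This paper makes three contributions. First, we identify the model with $k+d+1$ periods. Since $k+d$ periods are necessary even under normality, not knowing the error distribution costs at most one period. The proof uses the similarity identity familiar from spectral arguments. The new step is to dispense with one of the two informative blocks. The types form a group that acts on the data, and applying known group elements to the observations does the work of the missing block. The resulting operators are triangular with positive diagonals, so their invertibility need not be assumed.

Second, we show that the optimal rate for strongly identifiable mixtures with a known kernel (Heinrich and Kahn, 2018; Wu and Yang, 2020) is attained uniformly over a nonparametric class of error distributions. In the scalar location–scale model, the third period is essential. With two periods and two components, the degeneracy returns, and the attainable rate deteriorates from $n^{-1/6}$ to $n^{-1/10}$ or worse.

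Third, we test the number of components using a moment matrix of the types, in the manner of Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Those authors need a known kernel to estimate this matrix, whereas we do not. The test is consistent against any larger number of types, including a continuum. It also has local power against a new component with vanishing weight, a case excluded by Hao and Kasahara (2022).

Section 2 sets out the model. Section 3 establishes identification, and Section 4 shows what fails with less information. Section 5 treats estimation. Sections 6–8 develop the test, its local power, and a sequential estimator of the number of components. All proofs are in the appendices. Throughout, $C$ and $c$ denote positive constants whose values may change.

## 2 Heteroskedastic panel mixture regression model with unknown errors

We observe $n$ independent and identically distributed units for a fixed number $T$ of periods. The outcomes of a unit satisfy

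$$Y_t=Bx_t+L\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $Y_t\in\mathbb R^d$, $x_t\in\mathbb R^k$, $B$ is a $d\times k$ matrix, and $L$ is lower triangular with a positive diagonal. We write $W$ for the data on one unit.

The unit's type $g=(B,L)$ has an unknown distribution $G$, under which $B$ and $L$ may be arbitrarily dependent. The parameter $\theta:=(B,\Sigma)$ with $\Sigma:=LL^\top$ is a one-to-one function of $g$, and we also write $G$ for its distribution. The number of components, $M\le\infty$, is the number of support points of $G$. The error $\varepsilon_t$ has an unknown distribution $F_t$.

**Assumption 1.** (a) $g,\varepsilon_1,\dots,\varepsilon_T$ are mutually independent and have finite moments of all orders. (b) $E\varepsilon_t=0$, $\operatorname{Var}(\varepsilon_t)$ is non-singular, and $\operatorname{Var}(\varepsilon_T)=I$.

The last condition is a normalization. The errors may be skewed or discrete, and their distribution may change over time. We consider two designs.

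**Assumption 2.** The regressors are non-random, $T\ge k+d+1$, and any $T-1$ of the vectors $x_t$ span $\mathbb R^k$.

**Assumption 3.** $d=1$, $T\ge4$, $F_t=F$ for all $t$, and $x_t=(1,X_t^\top)^\top$. The vector $X=(X_1,\dots,X_T)$ is independent of $(g,\varepsilon)$ and has a Lebesgue density and finite moments of all orders.

For identification, Assumption 2 also covers random regressors by conditioning. In that case, $G$ and $F_t$ may depend on the regressors in any way.

The model of Hao and Kasahara (2022) has $d=1$, finite $M$, and $F_t=N(0,1)$. A coefficient common to all types is an entry of $B$ with a degenerate distribution. We call the case $k=d=1$, $x_t=1$ the *location–scale model* and write it as $Y_t=\mu+\sigma\varepsilon_t$.

## 3 Identification with $k+d+1$ periods

The types form a group $\mathcal G$ with identity $e=(0,I)$. Its product and its action on $y=(y_1,\dots,y_T)$ are

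$$(B,L)(B',L'):=(B+LB',LL'),\qquad (g\cdot y)_t:=Bx_t+Ly_t .$$

Model (1) then reads $Y=g\cdot\varepsilon$. Let $\bar{\mathcal G}$ be the semigroup obtained by allowing zeros on the diagonal of $L$.

Let $\mathcal P$ be the space of real polynomials in the entries of $(B,L)$, and let $\mathcal P_N$ contain those of degree at most $N$. For a finite positive measure $P$ on $\bar{\mathcal G}$ with moments of all orders, define

$$(R_Pw)(h):=\int w(hg)\,dP(g),\qquad w\in\mathcal P .$$

Lemma 1 in Appendix B shows that $R_P$ is invertible whenever $P(\mathcal G)>0$.

Let $\hat g_t(y)=(\hat B,\hat L)$ be the estimate of a unit's type that omits period $t$. Here $\hat B$ is the least squares coefficient from the other periods, and $\hat L$ is the Cholesky factor of their residual cross-product matrix. When that matrix is singular, we use the unique factor that has a zero column wherever it has a zero diagonal entry. This estimate is equivariant:

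$$\hat g_t(g\cdot y)=g\,\hat g_t(y).\tag{2}$$

For a polynomial $f$ on $\mathbb R^d$, let

$$p_{t,f}(g):=Ef(Bx_t+L\varepsilon_t)$$

be the mean of $f(Y_t)$ for type $g$. It belongs to $\mathcal P$ and is unknown in general. By contrast, the operators

$$(Q_{t,f}w)(h):=E\big[w\big(h\,\hat g_t(Y)\big)\,f\big((h\cdot Y)_t\big)\big],\qquad Q_t:=Q_{t,1},$$

depend only on the distribution of the data.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Then $Q_t$ is invertible, and $A_{t,f}:=Q_{t,f}Q_t^{-1}$ satisfies*

$$A_{t,f}\,w=R_G\big(p_{t,f}\,R_G^{-1}w\big),\qquad w\in\mathcal P.\tag{3}$$

*Consequently, for any $r$, any periods $t_1,\dots,t_r$, and any polynomials $f_1,\dots,f_r$,*

$$\int p_{t_1,f_1}\cdots p_{t_r,f_r}\,dG=\big(A_{t_1,f_1}\cdots A_{t_r,f_r}1\big)(e).\tag{4}$$

Conditional independence alone gives the left side of (4) when the periods are distinct, so that $r\le T$. Proposition 1 allows each period to be reused any number of times.

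Linear $f$ gives the entries of $Bx_t$. Quadratic $f$ with $t=T$ gives those of $Bx_Tx_T^\top B^\top+\Sigma$. Because the $x_t$ span $\mathbb R^k$, equation (4) determines every moment of $\theta$.

As an illustration, take the location–scale model with $T=3$ and identically distributed errors. Polynomial moments of order at most four do not in general separate $E\sigma^4$ from the kurtosis of the errors. Nevertheless,

$$E\sigma^4=\tfrac14E\Big[(Y_1-Y_2)^2\big\{(Y_3-b)^2-(Y_1-b)(Y_2-b)\big\}\Big],\qquad b:=\frac{E[\,|Y_1-Y_2|^3Y_3]}{E|Y_1-Y_2|^3}.$$

Indeed, the expression in square brackets has conditional mean $4\sigma^4-2(\mu-b)\sigma^3E\varepsilon_1^3$. Since $b=E[\mu\sigma^3]/E\sigma^3$, the second term averages to zero.

The next proposition is the main identification result.

**Proposition 2.** *Suppose that Assumption 2 holds. Let $(G,F_1,\dots,F_T)$ and $(G',F_1',\dots,F_T')$ satisfy Assumption 1 and generate the same distribution of $Y$.*

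*(a) All moments of $\theta$, and all moments of each $\varepsilon_t$, agree in the two models. In particular, $G=G'$ if $G$ has finite support.*

*(b) Suppose also that, in the first model, the errors, $B$, and the off-diagonal entries of $L$ have moment generating functions that are finite near zero. Then $G=G'$ and $F_t=F_t'$ for every $t$.*

For the location–scale model, part (b) extends Kotlarski's lemma to a random scale that may depend on the random location. The scale need not be determined by its moments, so it may be lognormal, for example.

Two extensions follow directly. First, when $k=1$ and $x_t=1$, the moments of $\theta$ use (3) only for $t=T$ and $f$ of degree at most two. Independence over time can then be weakened to

$$E[\varepsilon_T\mid\varepsilon_1,\dots,\varepsilon_{T-1}]=0,\qquad \operatorname{Var}(\varepsilon_T\mid\varepsilon_1,\dots,\varepsilon_{T-1})=I,$$

provided that $\Pr(\hat g_T(\varepsilon)\in\mathcal G)>0$. Schennach (2004) makes an analogous relaxation in the additive model.

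Second, consider the design of Assumption 3 with $T=3$, and write $B=(\mu,\beta^\top)$. Suppose that the support of $X$ contains $(x,x,x)$ for all $x$ in an open set. The conditional distribution of $Y$ is weakly continuous in $X$, so it is determined at these points. Proposition 2(a) gives the moments of $(\mu+x^\top\beta,\sigma^2)$, and hence those of $\theta$, for any number of regressors.

## 4 Shorter panels and differenced data

If the error distribution is known, $k+d$ periods with spanning regressors identify the moments of $G$. To see this, compute $\hat g$ from all periods and let $\Gamma$ be the known distribution of $\hat g(\varepsilon)$. The data determine $R_GR_\Gamma$, and $R_\Gamma$ is invertible by the arguments of Lemmas 1 and 2. The next proposition gives the corresponding negative results.

**Proposition 3.** *(a) Suppose that the $x_t$ are non-random and span $\mathbb R^k$, and that $T<k+d$. Then a compactly supported $G$ is not identified in general, even if the errors are known to be standard normal.*

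*(b) In the location–scale model with $T=2$, there are two models with bounded outcomes and identically distributed errors that generate the same distribution of $Y$ but differ in both $G$ and $F$.*

*(c) In the location–scale model with $T=3$, there are two models that generate the same distribution of $(Y_1-Y_3,Y_2-Y_3)$, although $\sigma$ is constant in one and uniform on an interval in the other. In each, the errors are identically distributed and have an everywhere finite moment generating function.*

By part (b), three periods is the exact requirement in the location–scale model. Part (c) shows that the result cannot be obtained by first differencing out $\mu$. Levels are needed even to determine whether the variances differ across units.

## 5 Estimation of the mixing distribution

Let $m_N(G)$ be the vector of moments of $\theta$ of order at most $N$.

**Proposition 4.** *Suppose that Assumption 1 and either Assumption 2 or Assumption 3 hold. For each $N$, there are a known vector of statistics $s(W)$ of polynomial growth and a known rational function $\Phi$ such that*

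$$m_N(G)=\Phi\big(Es(W)\big).$$

*The denominators of $\Phi$ are non-zero at every model satisfying the assumptions. Hence $\hat m_N:=\Phi(\bar s_n)$, where $\bar s_n:=n^{-1}\sum_is(W_i)$, is root-$n$ consistent and asymptotically normal.*

The representation remains regular when components coincide, when a weight is zero, and when the errors are symmetric. For a given $N$, it involves only finitely many moments.

Let $\Theta$ be a compact set of values of $\theta$ with non-empty interior. Let $\mathcal M_M$ be the set of distributions on $\Theta$ with at most $M$ support points. Following Wu and Yang (2020), define

$$\hat G\in\arg\min_{G'\in\mathcal M_M}\big\|\hat m_{2M-1}-m_{2M-1}(G')\big\|,$$

with an arbitrary value if $\Phi(\bar s_n)$ is undefined. We measure its error by the Wasserstein distance $W_1$.

Fix constants $C_r\ge E(1+\|Z\|)^r$, where $Z\sim N(0,I)$. Let $\mathcal F$ contain all distributions with mean zero, identity covariance, and $E\|\varepsilon\|^r\le C_r$ for $r=1,2,\dots$. In the next proposition, $F_t=F$ for all $t$ and the design is held fixed.

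**Proposition 5.** *(a) Under Assumption 1 and either Assumption 2 or Assumption 3,*

$$\sup_{G\in\mathcal M_M,\;F\in\mathcal F}E\,W_1(\hat G,G)\le Cn^{-1/(4M-2)}.$$

*At a fixed $G$ with exactly $M$ support points, $W_1(\hat G,G)=O_p(n^{-1/2})$.*

*(b) In the same setting, every estimator has maximal risk at least $cn^{-1/(4M-2)}$ over $\mathcal M_M$, even if $F=N(0,I)$ is known.*

*(c) In the location–scale model with $T=2$, suppose that $(\mu,\sigma^2)=(0,1)$ is interior to $\Theta$. Then every estimator has maximal risk at least $cn^{-1/10}$ over $\mathcal M_2\times\mathcal F$.*

With two components and known normal errors, two periods give the rate $n^{-1/6}$. This follows from the first paragraph of Section 4 and the proof of part (a). Part (c) shows that this benefit of the second period depends on knowing the error distribution. The errors in its proof are two-component normal mixtures arbitrarily close to $N(0,1)$. A third period restores the rate over all of $\mathcal F$.

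## 6 Test for $H_0:M=M_0$ against $H_A:M>M_0$

Let $v(\theta)$ be the vector of monomials of degree at most $M_0$ in the distinct entries of $\theta$, and define

$$H(G):=\int v(\theta)v(\theta)^\top dG(\theta).$$

This positive semidefinite matrix has rank $M_0$ under $H_0$ and a larger rank under $H_A$. By Proposition 4, $H(G)=\mathcal H(Es(W))$ for a known rational map $\mathcal H$ with values in the symmetric matrices.

The statistic is computed in three steps.

1. Form $\hat H:=\mathcal H(\bar s_n)$. Let $\hat\Pi$ be the orthogonal projection onto the complement of its $M_0$ leading eigenvectors.
2. Let $\hat a$ be the gradient of $s\mapsto\operatorname{tr}(\hat\Pi\mathcal H(s))$ at $\bar s_n$, holding $\hat\Pi$ fixed. Let $\hat\omega$ be $n^{-1}$ plus the sample standard deviation of $\hat a^\top s(W_i)$.
3. Set $Z_n(M_0):=\sqrt n\,\operatorname{tr}(\hat\Pi\hat H)/\hat\omega$.

**Proposition 6.** *Suppose that Assumption 1 and either Assumption 2 or Assumption 3 hold, and that each $F_t$ has a Lebesgue density.*

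*(a) If $M=M_0$, then $\hat\omega\to_p\omega>0$ and $Z_n(M_0)\to_dN(0,1)$.*

*(b) If $M_0<M\le\infty$, then $\Pr(Z_n(M_0)>c\sqrt n)\to1$ for some $c>0$.*

The test rejects for large values of $Z_n(M_0)$. It fits no mixture and needs no compact parameter space. The unbounded likelihood and infinite Fisher information that complicate likelihood ratio tests do not arise.

## 7 Power against local alternatives

Let $G_0=\sum_{j=1}^{M_0}\alpha_j\delta_{\theta_j}$ satisfy $H_0$. Let $\Pi$ project onto the null space of $H(G_0)$, and define $\rho(\theta):=\|\Pi v(\theta)\|^2$.

**Proposition 7.** *Suppose that the assumptions of Proposition 6 hold.*

*(a) The function $\rho$ vanishes only at $\theta_1,\dots,\theta_{M_0}$, and its Hessian is positive definite at each of these points.*

*(b) Let $G_n$ be supported on a fixed compact set and converge weakly to $G_0$. Suppose that $H(G_n)-H(G_0)=O(n^{-1/2})$ and $\sqrt n\int\rho\,dG_n\to\Delta$. Then $Z_n(M_0)\to_dN(\Delta/\omega,1)$ under $G_n$.*

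For example, split component $j$, in proportions $\pi$ and $1-\pi$, into $\theta_j+(1-\pi)n^{-1/4}u$ and $\theta_j-\pi n^{-1/4}u$, where $0<\pi<1$ and $u\ne0$. Then

$$\Delta=\tfrac12\alpha_j\pi(1-\pi)\,u^\top\nabla^2\rho(\theta_j)\,u>0 .$$

This is the local rate that Hao and Kasahara (2022) obtain under normality. If instead a new type $\theta$ receives weight $n^{-1/2}$, then $\Delta=\rho(\theta)>0$.

## 8 Sequential testing

As in Robin and Smith (2000), we test successive values and stop at the first acceptance. Define $\hat M:=\inf\{r\ge1:Z_n(r)\le c_n\}$.

**Proposition 8.** *Suppose that the assumptions of Proposition 6 hold, $c_n\to\infty$, and $c_n=o(\sqrt n)$. If $M<\infty$, then $\Pr(\hat M=M)\to1$. If $M=\infty$, then $\hat M\to_p\infty$.*

No upper bound on $M$ is required.

## 9 Conclusion

In heteroskedastic panel mixtures, one additional period can replace the normality assumption. It identifies the types and the errors, preserves the minimax rate, and yields a test for the number of components with normal critical values.

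Three questions remain open. We have shown that the additional period is necessary only in the location–scale model. We do not know whether three periods give root-$n$ estimates under the design of Assumption 3. Finally, the procedures use moments whose order grows with the number of components, and we have not examined their finite sample performance.

## Appendix A. Proofs of propositions

**Proof of Proposition 1.** Let $\Gamma_t$ be the distribution of $\hat g_t(\varepsilon)$. By Lemmas 1 and 2, both $R_G$ and $R_{\Gamma_t}$ are invertible. Equation (2) gives

$$h\,\hat g_t(Y)=(hg)\,\hat g_t(\varepsilon),\qquad (h\cdot Y)_t=((hg)\cdot\varepsilon)_t .$$

The variables $g$, $\hat g_t(\varepsilon)$, and $\varepsilon_t$ are independent. Therefore,

$$(Q_{t,f}w)(h)=\int(R_{\Gamma_t}w)(hg)\,p_{t,f}(hg)\,dG(g)=R_G\big(p_{t,f}\,R_{\Gamma_t}w\big)(h).$$

Taking $f=1$ gives $Q_t=R_GR_{\Gamma_t}$, which is invertible. Replacing $w$ by $Q_t^{-1}w$ gives (3). Equation (4) follows by composition, because $R_G^{-1}1=1$ and $(R_Gw)(e)=\int w\,dG$. ∎

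**Proof of Proposition 2.** (a) The moments of $\theta$ agree by (4), and a distribution with finite support is determined by its moments. It remains to treat the errors.

Let $\Lambda:=R_{G'}^{-1}R_G$. The two models have the same operators $A_{t,f}$, so (3) gives $\Lambda(p_{t,f}w)=p'_{t,f}\,\Lambda w$. Define $\lambda(w):=(\Lambda w)(e)$. Evaluating at $e$ yields

$$\lambda(p_{t,f}\,w)=Ef(\varepsilon_t')\,\lambda(w)\qquad\text{for all }w\in\mathcal P.\tag{5}$$

Thus the ideal

$$\mathcal J:=\{u\in\mathcal P:\lambda(uw)=0\text{ for all }w\in\mathcal P\}$$

contains $p_{t,f}-Ef(\varepsilon'_t)$ for every $t$ and $f$. Linear $f$ shows that $\mathcal J$ contains the entries of every $Bx_t$. Quadratic $f$ with $t=T$ then shows that it contains the entries of $LL^\top-I$.

We claim that $L_{jj}^2\equiv1$ and $L_{ij}\equiv0$ for $i>j$, modulo $\mathcal J$. Suppose that this holds for the columns before $j$. Then $(LL^\top)_{ij}\equiv L_{ij}L_{jj}$ for $i\ge j$. The case $i=j$ gives $L_{jj}^2\equiv1$. For $i>j$, we obtain $L_{ij}\equiv(L_{ij}L_{jj})L_{jj}\equiv0$. The claim follows by induction.

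Set $w_0:=\prod_j(1+L_{jj})$. By the claim, all entries of $w_0(L-I)$ belong to $\mathcal J$. Moreover, $p_{t,f}$ is a polynomial in $Bx_t$ and $L-I$ with constant term $Ef(\varepsilon_t)$. Hence

$$\lambda(p_{t,f}\,w_0)=Ef(\varepsilon_t)\,\lambda(w_0).\tag{6}$$

Every monomial $\chi$ in the diagonal entries of $L$ satisfies $\chi(hg)=\chi(h)\chi(g)$. Therefore $\lambda(\chi)=\int\chi\,dG\big/\int\chi\,dG'>0$. Since $w_0$ is a sum of such monomials, $\lambda(w_0)>0$. Comparing (5) with (6) gives $Ef(\varepsilon_t)=Ef(\varepsilon_t')$.

(b) A distribution whose moment generating function is finite near zero is determined by its moments. Part (a) therefore gives $F_t=F_t'$ for all $t$, so the two models share $\Gamma_T$.

For $z\in(0,\infty)^d$, let $\chi_z(g):=\prod_jL_{jj}^{z_j}$. For $w\in\mathcal P$, equation (2) gives

$$E\big[(\chi_zw)(\hat g_T(Y))\big]=\int\chi_z\,R_{\chi_z\Gamma_T}w\;dG,$$

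and the same holds with $G'$. By Lemma 1, $R_{\chi_z\Gamma_T}$ maps $\mathcal P$ onto $\mathcal P$. Thus $\int\chi_zw\,dG=\int\chi_zw\,dG'$ for all $z$ and $w$.

For fixed $w$, these integrals are Laplace transforms of finite signed measures in the variables $\log L_{jj}$. By uniqueness of Laplace transforms, the diagonal of $L$ has the same distribution in both models. The remaining entries of $g$ also have the same conditional moments given the diagonal, almost surely. Their conditional moment generating function under $G$ is almost surely finite near zero. The conditional distributions therefore agree, and $G=G'$. ∎

**Proof of Proposition 3.** (a) The characteristic function of $Y$ given $\theta$ is

$$\exp\big\{i\operatorname{tr}(B^\top U)-\tfrac12\operatorname{tr}(\Sigma V)\big\},\qquad U:=\sum_t\xi_tx_t^\top,\quad V:=\sum_t\xi_t\xi_t^\top .$$

The matrix $V-U(\sum_tx_tx_t^\top)^{-1}U^\top$ is the residual cross-product matrix from regressing $\xi_t$ on $x_t$. Its rank is at most $T-k<d$, so its determinant is zero.

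Multiplication by an entry of $U$ or $V$ is a constant multiple of differentiation with respect to the corresponding entry of $B$ or $\Sigma$. The determinant thus defines a non-zero constant-coefficient differential operator $\mathcal D$ in $\theta$ that annihilates the characteristic function. The operator has no constant term. It is real because the entries of $U$ occur in pairs.

Let $\psi\ne0$ be smooth with compact support in the parameter space, and let $\mathcal D^*$ be the formal adjoint. Then $\mathcal D^*\psi\ne0$, as its Fourier transform shows, and $\int\mathcal D^*\psi=0$. Add a small multiple of $\mathcal D^*\psi$ to a compactly supported density that is bounded away from zero on the support of $\psi$. This changes $G$, but integration by parts shows that it leaves the distribution of $Y$ unchanged.

In (b) and (c), we use unstandardized errors. Their mean and standard deviation can be absorbed into $g$.

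(b) Let $F$ be uniform on $[0,1]$. Let $F'$ have density $q(x)=1+\eta(2x-1)$ on $[0,1]$, where $\eta=1/10$. Identify a type with the interval $[a,b]=[\mu,\mu+\sigma]$, and let $u_{ab}$ be the uniform density on that interval.

On $[0,1]$, define the measures

$$\nu_1:=(1-\eta)\delta_0+2\eta\,dx,\qquad \nu_2:=(1+\eta)\delta_1-2\eta\,dx .$$

Then $q(x)=\nu_1[0,x]=\nu_2[x,1]$. For $x<y$, and by symmetry for almost all $(x,y)$,

$$q(x)q(y)=\int u_{ab}(x)u_{ab}(y)\,dK,\qquad dK:=1\{a<b\}(b-a)^2\,d\nu_1(a)\,d\nu_2(b).\tag{7}$$

The signed measure $K$ has total mass one. It can be written as $K=(1-\eta^2)(\delta_e+K_1)$, where $K_1$ has total variation at most $4\eta/(1-\eta)<1$.

Let $*$ denote convolution on $\mathcal G$. Let $G'$ be the probability measure proportional to $\sum_{r\ge0}|K_1|^{*r}$, and put $G:=G'*K$. Since $G'*|K_1|\le G'$, the measure $G$ is non-negative, and it has mass one. Both measures are carried by subintervals of $[0,1]$. By (7), the models $(G,F)$ and $(G',F')$ generate the same distribution of $(Y_1,Y_2)$.

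The standardized errors differ because only $F'$ has a non-zero third moment. The standardized mixing distributions differ as well. Otherwise, the identity $EY_1^3=E\mu^3+3E[\mu\sigma^2]+E\sigma^3E\varepsilon_1^3$ would make those third moments equal.

(c) The function

$$\varphi(x):=\exp\Big\{\frac14\int_0^1\frac{\cos(ux)-1}{u}\,du\Big\}$$

is the characteristic function of a symmetric infinitely divisible distribution with bounded jumps. That distribution has all exponential moments. So does the distribution with characteristic function $\tilde\varphi(x):=\varphi(x)\cos(x/2)$.

Let $\xi_1+\xi_2+\xi_3=0$, so that $1+\sum_t\cos\xi_t=4\prod_t\cos(\xi_t/2)$. Because $r\,\partial_r\log\varphi(rx)=(\cos rx-1)/4$, we have

$$\frac{d}{dr}\Big[r\prod_t\varphi(r\xi_t)\Big]=\frac{1+\sum_t\cos r\xi_t}{4}\prod_t\varphi(r\xi_t)=\prod_t\tilde\varphi(r\xi_t).$$

Integration gives $\prod_t\varphi(\xi_t)=\int_0^1\prod_t\tilde\varphi(r\xi_t)\,dr$. The left side is the characteristic function of the differences when the errors have characteristic function $\varphi$ and $\sigma=1$. The right side corresponds to $\tilde\varphi$ with $\sigma$ uniform on $(0,1)$. ∎

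**Proof of Proposition 4.** Under Assumption 2, $Q_{t,f}$ maps $\mathcal P_r$ into $\mathcal P_{r+\deg f}$. Its matrix in the monomial basis consists of expectations of known polynomials in $(\hat g_t(Y),Y_t)$. The operator $Q_t$ equals $R_P$, where $P$ is the distribution of $\hat g_t(Y)$. By Lemmas 1 and 2, it is triangular with positive diagonal entries of the form $E\prod_j\hat L_{jj}^{a_j}$. Equation (4) expresses each entry of $m_N(G)$ through finitely many of these matrices and the inverses of the $Q_t$. This gives the required $s$ and $\Phi$.

Under Assumption 3, write $B=(\mu,\beta^\top)$. The conditional mean of any monomial in $Y$ given $X$ is a polynomial in $X$ of no higher degree. Its coefficients are the population least squares coefficients on the monomials in $X$. The Gram matrix of these monomials is non-singular because $X$ has a density.

Evaluating these polynomials at $X_1=\dots=X_T=x$ gives the moments of a location–scale model with intercept $\mu+x^\top\beta$. This holds whether or not the point lies in the support of $X$. Lemma 3 then gives $E[(\mu+x^\top\beta)^a\sigma^{2b}]$ as a rational function with non-zero denominators. This expectation is a polynomial of degree at most $a$ in $x$. Its values on a fixed finite grid determine its coefficients linearly, and these coefficients give the moments of $\theta$.

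The last assertion follows from the central limit theorem and the delta method. ∎

**Proof of Proposition 5.** (a) We use Proposition 1 of Wu and Yang (2020). It states that if two distributions on $[-1,1]$ have at most $M$ atoms each, and their first $2M-1$ moments differ by at most $\delta$, then their $W_1$ distance is at most $CM\delta^{1/(2M-1)}$.

We extend this by projection, as in Doss et al. (2023). Given $G,G'\in\mathcal M_M$, choose a unit vector $u$ uniformly at random. By a union bound, with positive probability $|u^\top(\theta-\theta')|\ge c\|\theta-\theta'\|$ for all pairs of atoms, where $c$ depends only on $M$ and the dimension. Projecting on such a $u$ gives

$$W_1(G,G')\le C\|m_{2M-1}(G)-m_{2M-1}(G')\|^{1/(2M-1)}.\tag{8}$$

The second moments of $s(W)$ are bounded over $\mathcal M_M\times\mathcal F$. We next check that the denominators of $\Phi$ are bounded away from zero on this class.

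- Under Assumption 2, each factor is at least $E[1\{\det\hat L>0\}\prod_j\hat L_{jj}^{a_j}]$. This is a positive, lower semicontinuous function of $(G,F)$, and the class is weakly compact.
- Under Assumption 3, the Gram matrices are fixed. The quantities $O_{a,b}$ in Lemma 3 are at least $(2\min_\Theta\sigma^2)^{a+b}$ by Jensen's inequality.

Thus $\Phi$ is uniformly Lipschitz on a ball of fixed radius around $Es(W)$. By Chebyshev's inequality, $\bar s_n$ leaves this ball with probability at most $C/n$. Inside the ball,

$$\|m_{2M-1}(\hat G)-m_{2M-1}(G)\|\le2\|\hat m_{2M-1}-m_{2M-1}(G)\|\le C\|\bar s_n-Es(W)\| .$$

The uniform bound follows from (8), Jensen's inequality, and the boundedness of $\Theta$.

If $G$ has exactly $M$ atoms, the atoms and weights of $\hat G$ are consistent after relabeling. Polynomials of degree $2M-1$ can interpolate arbitrary values and gradients at $M$ points. To do so at one point, multiply an affine function by squares of affine functions that vanish at the other points. The derivative of $m_{2M-1}$ with respect to the atoms and weights is therefore injective at $G$, and the root-$n$ rate follows.

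(b) Let $U$ and $U'$ have the $\operatorname{Binomial}(2M-1,1/2)$ distribution conditioned to be even and odd, respectively. Each has $M$ atoms. Their moments agree through order $2M-2$, because a finite difference of order $2M-1$ annihilates polynomials of lower degree.

Starting from an interior point of $\Theta$, add $\delta U$ or $\delta U'$ to one entry of $B$. Under Assumption 3, choose the intercept, so that $X$ only shifts the outcomes by a common known amount. The two mixing distributions are at $W_1$ distance $c\delta$. With normal errors, Lemma 4 bounds the $\chi^2$ divergence for one unit by $C\delta^{4M-2}$. Le Cam's two-point inequality, with $\delta$ a small multiple of $n^{-1/(4M-2)}$, proves the claim.

(c) Let $U,U_1,U_2$ each equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Let $Z_1,Z_2$ be standard normal, with all five variables independent. For small real $\delta$, set

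$$\mu=\delta U,\qquad\sigma^2=1-\delta^2U^2,\qquad\varepsilon_t=-\delta U_t+(1-\delta^2U_t^2)^{1/2}Z_t .$$

This model belongs to $\mathcal M_2\times\mathcal F$. Since $e^{z-z^2/2}=1+z-z^3/3+O(z^4)$, we have

$$Ee^{\xi\varepsilon_t}=e^{\xi^2/2}\big\{1+\tfrac13\delta^3\xi^3EU^3+O(\delta^4)\big\}.$$

It follows that

$$\begin{aligned}Ee^{\xi_1Y_1+\xi_2Y_2}&=e^{\|\xi\|^2/2}\,E\prod_{t=1}^2\Big\{1+\delta U\xi_t-\tfrac13\delta^3\xi_t^3(U^3-EU^3)+O(\delta^4)\Big\}\\&=e^{\|\xi\|^2/2}\big\{1+2\delta^2\xi_1\xi_2+O(\delta^4)\big\}.\end{aligned}$$

This function is analytic in $\delta$ and has no terms of order one or three. Its values at $\delta$ and $-\delta$ therefore differ by $O(\delta^5)$. By Lemma 4, the $\chi^2$ divergence between the two models is $O(\delta^{10})$. Their mixing distributions are at $W_1$ distance at least $c|\delta|$, because $U$ is not symmetric. Le Cam's inequality, with $\delta$ a small multiple of $n^{-1/10}$, completes the proof. ∎

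**Proof of Proposition 6.** The vectors $v(\theta)$ at any $M_0+1$ distinct points are linearly independent. Indeed, a product of $M_0$ affine functions can be chosen to vanish at all but one of the points. Hence $H(G)$ has rank $M_0$ under $H_0$, and rank greater than $M_0$ under $H_A$. Under $H_0$, the function $\rho$ of Section 7 vanishes exactly on the support of $G$.

For a symmetric matrix $H$, let $\tau(H)$ be the sum of its eigenvalues other than the $M_0$ largest. Then $\operatorname{tr}(\hat\Pi\hat H)=\tau(\hat H)$.

(a) The matrix $H(G)$ has a gap after its $M_0$ largest eigenvalues. Thus $\tau$ is smooth near $H(G)$, with value zero and differential $D\mapsto\operatorname{tr}(\Pi D)$ at that point. Let $a$ be the gradient of $s\mapsto\operatorname{tr}(\Pi\mathcal H(s))$ at $Es(W)$, and put $\iota(W):=a^\top(s(W)-Es(W))$. The delta method gives

$$\sqrt n\,\tau(\hat H)=n^{-1/2}\sum_i\iota(W_i)+o_p(1),\qquad\hat\omega^2\to_p\omega^2:=E\,\iota(W)^2 .$$

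It remains to show that $\omega>0$. For any type $\theta$, let $G_\eta:=(1-\eta)G+\eta\delta_\theta$. Then $\operatorname{tr}(\Pi H(G_\eta))=\eta\rho(\theta)$. Applying Proposition 4 to $G_\eta$ and differentiating at $\eta=0$ gives

$$E[\iota(W)\mid\theta]=\rho(\theta)\qquad\text{for every }\theta.\tag{9}$$

Suppose that $\omega=0$. Under Assumption 3, $\iota$ is a polynomial and $W$ has a density. Then $\iota$ is identically zero, which contradicts (9).

Under Assumption 2, $\iota$ is real analytic on the open set $\Omega$ where all the residual cross-product matrices are non-singular. The complement of $\Omega$ is a proper algebraic set and so has probability zero. The connected group $\mathcal G$ preserves $\Omega$ and hence each of its connected components. Each component therefore has the same probability under every type.

On a component of positive probability, $\iota$ vanishes on a set of positive Lebesgue measure, so it vanishes identically. Thus $\iota(W)=0$ almost surely under every type, which again contradicts (9).

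(b) By continuity, $\tau(\hat H)\to_p\tau(H(G))>0$. Because $\hat\Pi$ is a projection, $\hat\omega$ is bounded by a constant with probability tending to one. The claim follows. ∎

**Proof of Proposition 7.** (a) The zeros of $\rho$ were found in the preceding proof. At $\theta_j$, we have $u^\top\nabla^2\rho(\theta_j)u=2\|\Pi\,\partial_uv(\theta_j)\|^2$, where $\partial_u$ is the derivative in direction $u$.

For $i\ne j$, choose an affine function $\ell_i$ with $\ell_i(\theta_i)=0$ and $\ell_i(\theta_j)=1$. The polynomial $u^\top(\theta-\theta_j)\prod_{i\ne j}\ell_i(\theta)$ has degree at most $M_0$ and vanishes on the support of $G_0$. Its coefficient vector therefore lies in the range of $\Pi$. Its derivative in direction $u$ at $\theta_j$ is $\|u\|^2$. Hence $\Pi\,\partial_uv(\theta_j)\ne0$ for $u\ne0$.

(b) By (2), the conditional moments of $s(W)$ given $g$ are polynomials in $g$. Under Assumption 3, this is immediate. The mean and covariance of $s(W)$ under $G_n$ thus converge to their values under $G_0$, and its fourth moments are bounded. Lyapunov's central limit theorem and the delta method give

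$$\sqrt n\{\tau(\hat H)-\tau(H(G_n))\}\to_dN(0,\omega^2),\qquad\hat\omega\to_p\omega .$$

Expanding $\tau$ at $H(G_0)$ gives $\tau(H(G_n))=\int\rho\,dG_n+O(n^{-1})$, and the result follows. ∎

**Proof of Proposition 8.** For each fixed $r<M$, Proposition 6(b) gives $\Pr(Z_n(r)>c_n)\to1$. If $M<\infty$, Proposition 6(a) gives $\Pr(Z_n(M)\le c_n)\to1$. Both claims follow by finite union bounds. ∎

## Appendix B. Auxiliary results and their proofs

**Lemma 1.** *Let $P$ be a finite positive measure on $\bar{\mathcal G}$ with moments of all orders and $P(\mathcal G)>0$. Then $R_P$ maps $\mathcal P_N$ bijectively onto itself. In a monomial basis whose ordering does not depend on $P$, it is triangular, with diagonal entries of the form $\int\prod_jL_{jj}^{a_j}dP>0$.*

*Proof.* Assign weight $i-j$ to $L_{ij}$ and weight $d$ to each entry of $B$. Order the monomials by total weight. For $h=(B,L)$ and $g=(B',L')$, the entries of $hg$ are

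$$B_{ij}+\sum_{l\le i}L_{il}B'_{lj}\qquad\text{and}\qquad L_{ij}L'_{jj}+\sum_{j<l\le i}L_{il}L'_{lj}.$$

Both expressions are linear in $h$. In each, the entries of $h$ in the sum have lower weight than the entry in the first term.

Thus, for a monomial $w$, the polynomial $h\mapsto w(hg)$ equals $w(h)\prod_j(L'_{jj})^{a_j}$ plus monomials of the same degree and lower weight. Here $a_j$ is the degree of $w$ in column $j$ of $L$. Integrating over $g$ proves the lemma. ∎

**Lemma 2.** *Under Assumptions 1 and 2, equation (2) holds, $\hat g_t(\varepsilon)$ has moments of all orders, and $\Pr(\hat g_t(\varepsilon)\in\mathcal G)>0$.*

*Proof.* Replacing $y$ by $g\cdot y$ changes $\hat B$ to $B+L\hat B$ and multiplies each residual by $L$. The matrix $L\hat L$ is lower triangular with a non-negative diagonal, and it has a zero column wherever it has a zero diagonal entry. It is therefore the specified Cholesky factor, which proves (2). The moments are finite because $\|\hat g_t(y)\|\le C\|y\|$.

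Choose $k+d$ periods other than $t$ whose regressors span $\mathbb R^k$. Let $D(y)$ be the determinant of the matrix with columns $(x_r^\top,y_r^\top)^\top$ for these periods. The function $D$ is affine in each $y_r$ and is not identically zero.

The support of each $F_r$ affinely spans $\mathbb R^d$, so $D$ cannot vanish on the whole product of the supports. By continuity, $\Pr(D(\varepsilon)\ne0)>0$. On this event, no non-zero linear combination of the outcomes is fitted exactly by the regressors. The residual cross-product matrix is then non-singular. ∎

**Lemma 3.** *Consider the location–scale model under Assumption 1, with $T\ge4$ and identically distributed errors. Each $E[\mu^a\sigma^{2b}]$ is a known rational function of finitely many polynomial moments of $Y$. Its denominator is a product of positive quantities of the form*

$$O_{a',b'}:=E\big[(Y_1-Y_2)^{2a'}(Y_3-Y_4)^{2b'}\big].$$

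*Proof.* Call a quantity *known* if it has such a representation. All series below are formal power series, and a series is known if each of its coefficients is. Write the cumulant series of $F$ as $\kappa=\kappa_e+\kappa_o$, the sum of its even and odd parts. The odd part has no terms of degree below three.

*Step 1: even moments of $\sigma$.* Let $D_a:=E(\varepsilon_1-\varepsilon_2)^{2a}$, so that $D_0=1$ and $D_1=2$. Then $O_{a,b}=D_aD_bE\sigma^{2a+2b}>0$. Hence

$$D_{a+1}=2D_a\,O_{a+1,0}/O_{a,1},\qquad E\sigma^{2a}=O_{a,0}/D_a .$$

These quantities and their reciprocals are known.

*Step 2: even cumulants and products of two odd cumulants.* If $\sum_{t=1}^4\xi_t=0$ and $r$ is even, then $E(\xi^\top\varepsilon)^r=E(\xi^\top Y)^r/E\sigma^r$. On this hyperplane, the even part of $\exp\sum_t\kappa(\xi_t)$ is therefore known. It equals

$$\exp\Big\{\sum_t\kappa_e(\xi_t)\Big\}\cosh\Big\{\sum_t\kappa_o(\xi_t)\Big\}.$$

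Setting $\xi=(x,-x,0,0)$ shows that $\kappa_e$ is known. Since $\cosh z-1$ is a series in $z^2$ with a non-zero linear term, series inversion shows that $\{\sum_t\kappa_o(\xi_t)\}^2$ is known.

At $\xi=(x+h,-x,y,-y-h)$, the coefficient of $h^2$ in this square is $\{\kappa_o'(x)-\kappa_o'(y)\}^2$. Because $\kappa_o'(0)=0$, the terms involving both $x$ and $y$ give every product of two odd cumulants.

*Step 3: mixed moments.* For every $b$, the series

$$E\big[\sigma^{2b}\exp\{\mu(x+y)+\kappa(\sigma x)+\kappa(\sigma y)\}\big]=E\big[(Y_3-Y_4)^{2b}e^{xY_1+yY_2}\big]/D_b$$

is known. We may therefore insert, inside the expectation on the left, any series in $(x,y)$ whose coefficients are known polynomials in $\sigma^2$.

Put $S:=\kappa_o(\sigma x)+\kappa_o(\sigma y)$. By Step 2, $S^2$ is such a series. So are $S\coth S$ and $e^{-\kappa_e(\sigma x)-\kappa_e(\sigma y)}S/\sinh S$. Inserting the latter shows that

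$$E\big[\sigma^{2b}e^{\mu(x+y)}(S\coth S+S)\big]$$

is known. Its homogeneous part of degree $a$ has the form

$$\frac{E[\mu^a\sigma^{2b}]}{a!}(x+y)^a+\sum_{\substack{3\le j\le a\\ j\text{ odd}}}c_j\,(x+y)^{a-j}(x^j+y^j)+R(x,y).$$

Here the $c_j$ are constants, and $R$ is a known linear combination of moments $E[\mu^{a'}\sigma^{2b'}]$ with $a'<a$.

For odd $j$, the polynomial $x^j+y^j$ contains the factor $x+y$ exactly once. The polynomials $(x+y)^a$ and $(x+y)^{a-j}(x^j+y^j)$ thus contain this factor to the distinct powers $a$ and $a-j+1$. They are therefore linearly independent, and a fixed linear functional extracts the first coefficient once $R$ is known. Induction on $a$, simultaneously for all $b$, proves the lemma. ∎

**Lemma 4.** *Let $q_\delta$ and $q'_\delta$ be finite mixtures of multivariate normal densities with weights that do not depend on $\delta$. Suppose that their means and covariances are analytic in $\delta$, and that all components equal the same non-singular normal density at $\delta=0$. If their moment generating functions differ pointwise by $O(\delta^r)$, then*

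$$\int\frac{(q_\delta-q_\delta')^2}{q_\delta}=O(\delta^{2r}).$$

*Proof.* After an affine transformation, the common density at $\delta=0$ is standard normal. For small $|\delta|$, the $\delta$-derivatives of both densities up to order $r$ are bounded by $Ce^{-0.45\|y\|^2}$. In addition, $q_\delta(y)\ge ce^{-0.55\|y\|^2}$.

Differentiation under the integral and uniqueness of Laplace transforms show that the derivatives of $q_\delta-q'_\delta$ of order below $r$ vanish at $\delta=0$. Taylor's theorem then gives $|q_\delta-q'_\delta|\le C|\delta|^re^{-0.45\|y\|^2}$. The integral is therefore at most $C\delta^{2r}\int e^{-0.35\|y\|^2}dy$. ∎
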